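# Optimal Nonlinear Laplacians: Exact Thresholds at Every Depth, Including Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear Laplacian adds a nonlinear function of the row sums to the diagonal of a data matrix before its top eigenvector is computed. This detects sparse signals that are too weak for principal component analysis. However, the best nonlinearity has only been sought numerically, and the existing analysis requires Gaussian noise. We show that the optimal nonlinearity is the negative reciprocal of a scaled likelihood ratio, and we determine the optimal threshold and eigenvector overlap. For the planted submatrix problem, the threshold is the root $\beta_1=0.7530\ldots$ of $\beta^2e^{\beta^2}=1$. We prove the same results for non-Gaussian noise and for planted clique, where the spectral transition had been conjectured. Finally, we let a message-passing network of depth $k$ and arbitrary width compute the diagonal. We find the exact optimal threshold for every $k$, and show that it approaches the belief propagation threshold at rate $k^{-2}$.

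## 1 Introduction

Spectral methods are a basic tool for finding low-rank structure in matrices and graphs. For a rank-one signal of strength $\beta$ in Wigner noise, the top eigenvector is informative exactly when $\beta>1$ [1, 2]. Likewise, the top eigenvector of a centered adjacency matrix reveals planted cliques of order $\sqrt n$ [3]. These methods ignore prior knowledge that the signal is sparse and mostly positive. Message passing exploits such knowledge and finds cliques of size $\beta\sqrt n$ for every $\beta>1/\sqrt e$ [4].

Recently, Ma and Kunisky [5] proposed a way to put this knowledge into the matrix itself. Given an observation $Y$, they form the *nonlinear Laplacian* $Y+\mathrm{diag}(\sigma(Y\mathbf 1))$. For Gaussian noise and each bounded, monotone, Lipschitz $\sigma$, they characterize the signal strength at which an outlier eigenvalue appears.

Their work leaves two problems open. The first is to find the best $\sigma$. They regard a closed form as apparently intractable, and their numerical searches reach a threshold of about $0.76$ for the planted submatrix problem. The second is to prove the conjectured extension to planted clique, where rotational invariance no longer separates the matrix from its row sums.

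We settle both problems. We also determine how much a deeper network can add. Informally, our conclusions are as follows.

- The limiting top eigenvalue and overlap are the same for Gaussian noise, for a broad class of non-Gaussian noise, and for planted clique (Theorem 1).
- The optimal nonlinearity is $-1/(\beta\ell)$, where $\ell$ is a likelihood ratio. Its clipped versions approach both the best threshold and the best overlap (Proposition 1 and Theorem 2).
- Suppose a depth-$k$ network computes the diagonal. It can create an informative outlier exactly when the slope of the state evolution map exceeds one after $k$ steps. Width does not help (Theorem 2).
- For planted submatrix and planted clique, the resulting thresholds satisfy $e\beta_k^2=1+(1+o(1))\pi^2/(2k^2)$ (Theorem 3).

These are exact limits for this class of spectral methods. They do not improve the threshold $1/\sqrt e$ for general polynomial-time algorithms.

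### 1.1 More Related Works

The closest work is [5], which contains the Gaussian, depth-one, monotone case of Theorem 1. We use its device of projecting out the all-ones vector, but our proofs do not rely on its theorems.

Optimal preprocessing for spectral methods was found for phase retrieval by Mondelli and Montanari [6] and by Luo, Alghamdi and Lu [7]. A reciprocal of a conditional second moment appears there too, and our Cauchy–Schwarz step parallels their optimization. Diagonal corrections motivated by belief propagation appear in the Bethe Hessian [8] and in block-structured spiked models [9].

The planted submatrix recursion $\gamma\mapsto\beta^2e^\gamma$ comes from [4, 10]. To analyze the network we use Gaussian conditioning [11] and the orthogonalization argument of Montanari and Wu [12].

Our passage to non-Gaussian noise uses interpolation and cumulant expansion [13]. Related universality results treat sums of independent random matrices [14] and empirical averages of message-passing iterates [15]. Here the matrix is a nonlinear function of the noise, and we must control its extreme eigenvalue.

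## 2 Preliminaries

All limits are as $n\to\infty$, and random quantities converge in probability. We write $g$ for a standard Gaussian vector. The class $C_b^\infty$ consists of bounded smooth functions whose derivatives of each order are bounded. For a symmetric matrix $A$ and a subspace $U$, the *compression* $A_U$ is the restriction of the quadratic form of $A$ to $U$.

**Sparse biased PCA.** Let $z$ be a bounded random variable with $m=\mathbb Ez>0$ and $\mathbb Ez^2=1$. Let $S\subset[n]$ have size $K$, where $K\to\infty$ and $K=o(n)$. The entries of $y\in\mathbb R^n$ are independent copies of $z$ on $S$ and zero elsewhere. With $x=y/\|y\|$, we observe
$$Y=\beta xx^\top+W,$$
where $W$ is independent symmetric noise. The strength may also be a sequence converging to $\beta$. The *null model* is $\beta=0$, and *planted submatrix* is the case $z\equiv1$. *Gaussian noise* means that $W$ is a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it.

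**Planted clique.** A clique is placed on $S$ in the random graph $G(n,1/2)$, with $K/\sqrt n\to\beta$. We set $Y_{ij}=1/\sqrt n$ for edges, $Y_{ij}=-1/\sqrt n$ for non-edges, and $Y_{ii}=0$. Here $z\equiv1$ and $x=\mathbf 1_S/\sqrt K$. The null model is $G(n,1/2)$.

**Nonlinear Laplacians of depth $k$.** A network computes $p$ matrix-vector products
$$v_t=\varphi_t(h_1,\dots,h_{t-1}),\qquad h_t=Yv_t,\qquad t=1,\dots,p,$$
where functions act entrywise. The indices are divided into $k$ consecutive layers, and $\varphi_t$ depends only on earlier layers. The first layer is $\{1\}$, with $\varphi_1\equiv1$. We take the $\varphi_t$ to be in $C_b^\infty$. We also take them linearly independent, since a dependent one gives no new product.

For a bounded Lipschitz $\sigma:\mathbb R^p\to\mathbb R$, define
$$D=\mathrm{diag}\big(\sigma(h_1,\dots,h_p)\big),\qquad L=Y+D,\qquad U=\mathrm{span}(v_1,\dots,v_p)^\perp .$$
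The algorithm returns the top eigenvalue $\hat\lambda$ of $L_U$ and a corresponding unit eigenvector $\hat x\in U$. The network and $\sigma$ do not depend on $n$. For $k=1$ this is the compressed nonlinear Laplacian of [5], without the monotonicity requirement.

**Likelihood ratios.** For $\mu\in\mathbb R^p$, set
$$w_\mu(g)=\mathbb E_z\big[z\,e^{z\langle\mu,g\rangle-z^2|\mu|^2/2}\big],\qquad \ell_\mu(g)=\mathbb E_z\big[z^2e^{z\langle\mu,g\rangle-z^2|\mu|^2/2}\big].$$
Then $\mathbb E[zF(g+z\mu)]=\mathbb E[w_\mu F]$ and $\mathbb E[z^2F(g+z\mu)]=\mathbb E[\ell_\mu F]$. Thus $\ell_\mu$ is the likelihood ratio of a signal coordinate, sampled with weight $z^2$, against a noise coordinate.

With $z'$ an independent copy of $z$, define
$$\Psi(\gamma)=\mathbb E\big[zz'e^{\gamma zz'}\big]=\sum_{j\ge0}\frac{(\mathbb Ez^{j+1})^2}{j!}\gamma^j .$$
Gaussian integration gives
$$\mathbb E\ell_\mu=1,\qquad \mathbb Ew_\mu^2=\Psi(|\mu|^2),\qquad \mathbb E\ell_\mu^2=\Psi'(|\mu|^2).\tag{1}$$

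## 3 Likelihood Ratios and the Optimal Nonlinearity

Section 4 will show that the entries of $D$ behave like $\tilde\sigma(g)$ off $S$ and like $\tilde\sigma(g+z\mu)$ on $S$. At depth one, $\tilde\sigma=\sigma$ and $\mu=\beta m$. We first solve the resulting design problem for a fixed $\mu$.

Write $\ell=\ell_\mu$, $\gamma=|\mu|^2$ and $a=\sup\tilde\sigma$. For $\theta>a$, let
$$f_\theta=\frac1{\theta-\tilde\sigma},\qquad \omega(\theta)=\theta+\mathbb Ef_\theta .$$
For a spike of strength $b\ge0$, define
$$\theta_c=\inf\{\theta>a:\mathbb Ef_\theta^2\le1\},\qquad \theta(b)=\inf\{\theta>a:b\,\mathbb E[\ell f_\theta]\le1\},\qquad \lambda(b)=\inf_{\theta>\theta(b)}\omega(\theta).\tag{2}$$
We will see that $\lambda$ is the limiting top eigenvalue and $\lambda'$ is the limiting squared overlap.

If $\theta(b)\le\theta_c$, then $\lambda(b)=\lambda(0)$. If $\theta(b)>\theta_c$, we say that there is an *outlier at $b$*. In that case $\lambda(b)=\omega(\theta(b))>\lambda(0)$, and $f=f_{\theta(b)}$ satisfies
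$$b\,\mathbb E[\ell f]=1,\qquad \lambda'(b)=\frac{1-\mathbb Ef^2}{b^2\,\mathbb E[\ell f^2]}>0 .\tag{3}$$
The second identity follows by differentiating the first.

Put $r=\lambda'(b)$. The second identity in (3) says that $\mathbb E[f^2(1+rb^2\ell)]=1$. Applying Cauchy–Schwarz to the first gives
$$1\le\Phi(b,\gamma,r):=\mathbb E\Big[\frac{b^2\ell^2}{1+rb^2\ell}\Big].\tag{4}$$
The function $\Phi$ is strictly decreasing in $r$. It equals $b^2\Psi'(\gamma)$ at $r=0$ and is less than one at $r=1$. Let $r_*(b,\gamma)$ be the root of $\Phi=1$ when $b^2\Psi'(\gamma)>1$, and let it be zero otherwise.

Equality in (4) requires $1/f=br+1/(b\ell)$. This identifies the optimizer.

**Proposition 1 (Optimal Nonlinearity).** *If a bounded continuous $\tilde\sigma$ has an outlier at $b$, then $b^2\Psi'(\gamma)>1$ and $\lambda'(b)\le r_*(b,\gamma)$. Conversely, suppose that $b^2\Psi'(\gamma)>1$. Then the bounded Lipschitz function*
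$$\tilde\sigma_B=\max\Big\{-\frac1{b\,\ell},\,-B\Big\}\tag{5}$$
*has an outlier at $b$ for all large $B$, and $\lambda'(b)\to r_*(b,\gamma)$ as $B\to\infty$. The function $r_*$ is continuous, and it is nondecreasing in $\gamma$.*

The remaining details are in Appendix A. The optimal diagonal penalizes coordinates that are unlikely to carry signal, and it saturates on the likely ones.

**Example 1 (Planted Submatrix and Planted Clique).** At depth one with $z\equiv1$, we have $\ell(u)=e^{\beta u-\beta^2/2}$. Before clipping, the optimal nonlinearity is
$$\sigma^*(u)=-\frac1\beta\,e^{\beta^2/2-\beta u},$$
and the condition for an outlier is $\beta^2e^{\beta^2}>1$.

## 4 Main Results on Nonlinear Laplacians

**Assumption 1 (Noise).** Either $Y$ is a planted clique instance, or $Y=\beta xx^\top+W$ with $W$ as follows. The variables $\sqrt nW_{ij}$, $i\le j$, are independent and uniformly sub-Gaussian. Their first and third moments vanish, and their variance is one for $i<j$.

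We first describe the output of the network. For vectors in $\mathbb R^n$, write $u\approx u'$ if
$$\frac{\|u-u'\|^2}{n}+\frac{\|(u-u')_S\|^2}{K}\to0 .$$

**Lemma 1.** *Each network determines a bijection $T:\mathbb R^p\to\mathbb R^p$ and functions $Q_1,\dots,Q_p$, not depending on $\beta$, with the following properties.*

1. *The coordinate $T_t(g)$ is a positive multiple of $g_t$, plus a linear function and a $C_b^\infty$ function of $g_1,\dots,g_{t-1}$. The $Q_t$ are the Gram–Schmidt orthonormalization of the $\varphi_t\circ T$ in Gaussian $L^2$.*
2. *Define $\mu$ recursively by $\mu_t=\beta\,\mathbb E[zQ_t(g+z\mu)]$. For Gaussian noise, there are independent $\xi_1,\dots,\xi_p\sim\mathcal N(0,I_n)$, independent of $y$, such that*
$$h_t\approx T_t(\xi_1+\mu_1y,\dots,\xi_t+\mu_ty).$$
3. *For Gaussian noise, conditionally on $y$ and all the $h_t$ and $\xi_t$, the matrix $W_U$ is GOE on $U$ with off-diagonal variance $1/n$.*

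From now on, (2) is evaluated with this $\mu$ and with $\tilde\sigma=\sigma\circ T$.

**Theorem 1 (Universality).** *Under Assumption 1, every nonlinear Laplacian of any depth satisfies*
$$\lambda_{\max}\big((L+(b-\beta)xx^\top)_U\big)\to\lambda(b)\qquad\text{for all }b\ge0 .$$
*In particular, $\hat\lambda\to\lambda(\beta)$, whereas $\hat\lambda\to\lambda(0)$ in the null model. For $\beta>0$, the one-sided derivatives of $\lambda$ bound the overlap:*
$$\lambda'_-(\beta)-o_P(1)\le\langle\hat x,x\rangle^2\le\lambda'_+(\beta)+o_P(1).$$

At depth one, this proves that planted clique has the same spectral transition as the Gaussian planted submatrix problem, for every admissible $\sigma$.

We next optimize over the network and $\sigma$ together. Define
$$\gamma_0=0,\qquad\gamma_{j+1}=\beta^2\Psi(\gamma_j).$$
The quantity $\beta^2\Psi'(\gamma_k(\beta))$ is continuous and strictly increasing in $\beta$. Let $\beta_k$ be the unique solution of
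$$\beta^2\,\Psi'(\gamma_k(\beta))=1 .\tag{6}$$

**Theorem 2 (Optimal Threshold and Overlap).** *Suppose that Assumption 1 holds, and fix $k\ge1$.*

- ***I. Weak Signal.*** *Let $0<\beta\le\beta_k$. For every depth-$k$ nonlinear Laplacian of any width, $\hat\lambda$ has the same limit as in the null model, and $\langle\hat x,x\rangle\to0$.*
- ***II. Strong Signal.*** *Let $\beta>\beta_k$, and put $r_k=r_*(\beta,\gamma_k(\beta))>0$. Every depth-$k$ nonlinear Laplacian satisfies $\langle\hat x,x\rangle^2\le r_k+o_P(1)$. For each $\varepsilon>0$, there is one with a single product per layer for which $\lambda(\beta)>\lambda(0)$ and $\lim\langle\hat x,x\rangle^2\ge r_k-\varepsilon$.*

At depth one, (6) reads
$$\beta^2\,\mathbb E\big[z^2z'^2e^{\beta^2m^2zz'}\big]=1 .$$
If $z\ge0$, the function (5) is nondecreasing, so it belongs to the class studied in [5]. It also keeps its outlier at all larger signal strengths, because $\beta\,\mathbb E[z^2f_\theta(g+\beta mz)]$ increases with $\beta$. For such priors, $\beta_1$ is therefore exactly the infimum of the thresholds over that class.

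To describe large depth, let $\gamma_*$ minimize $\Psi(\gamma)/\gamma$ and set $\beta_\infty^2=\gamma_*/\Psi(\gamma_*)$. This is the belief propagation threshold: $\gamma_j\to\infty$ exactly when $\beta>\beta_\infty$.

**Theorem 3 (Value of Depth).** *The thresholds decrease strictly from $\beta_0=1$ to $\beta_\infty$. As $k\to\infty$,*
$$\frac{\beta_k^2}{\beta_\infty^2}=1+(1+o(1))\,\frac{\pi^2\,\Psi'(\gamma_*)}{2\gamma_*\Psi''(\gamma_*)\,k^2}.$$

For planted submatrix and planted clique, $\Psi(\gamma)=e^\gamma$ and $\gamma_*=1$. Solving (6) gives these values.

| Depth $k$ | 0 (PCA) | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| $\beta_k$ | 1 | 0.753 | 0.686 | 0.657 | $1/\sqrt e\approx0.607$ |

Finally, we ask whether the compression can be omitted.

**Proposition 2 (Role of Compression).** *Suppose that Assumption 1 holds, $k=1$, and there is an outlier at $\beta$. Define*
$$\Delta(\theta)=(1-\mathbb E[gf_\theta])^2-\mathbb E[f_\theta]\,\mathbb E[(g^2-1)f_\theta].$$
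*The following hold for some $c>0$.*

- *If $\Delta(\theta(\beta))>0$, then $L$ has the same limiting top eigenvalue and overlap as $L_U$. In the null model, $\lambda_{\max}(L)\le\lambda(\beta)-c$ with probability tending to one.*
- *If $\Delta(\theta(\beta))<0$, then already in the null model $\lambda_{\max}(L)\ge\lambda(\beta)+c$ with probability tending to one.*

In Example 1, let $B\to\infty$ and then $\beta\downarrow\beta_1$. Then $f_{\theta(\beta)}\to\beta_1\ell$, so $\Delta\to(1-\beta_1^2)^2-\beta_1^4=1-2\beta_1^2<0$. Near the optimum, the uncompressed matrix therefore has a spurious outlier, which the compression removes.

## 5 Conclusion

We found the optimal nonlinear Laplacian at every fixed depth, and proved that its behavior is the same for Gaussian noise and planted clique. The optimal nonlinearity comes from a likelihood ratio, and the optimal threshold is where the state evolution map reaches slope one. Our results do not cover depth growing with $n$ or noise with a nonzero third moment.

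## Appendix A. Proof of Proposition 1

The first claim follows from (4).

For the converse, boundedness of $z$ gives $|\nabla\ell|\le C\ell$, so (5) is Lipschitz. Put $r=r_*(b,\gamma)>0$. For the unclipped function $-1/(b\ell)$ and $\theta=br$, we have $f_\theta=b\ell/(1+rb^2\ell)$. Hence
$$b\,\mathbb E[\ell f_\theta]=\mathbb E[f_\theta^2(1+rb^2\ell)]=\Phi(b,\gamma,r)=1 .$$
In particular $\mathbb Ef_\theta^2<1$, and the ratio in (3) equals $r$.

Every $\tilde\sigma_B$ is negative, so $0<f_\theta\le1/\theta$ for $\theta>0$. By dominated convergence and strict monotonicity in $\theta$, the root $\theta(b)$ for $\tilde\sigma_B$ tends to $br$. The expectations in (3) converge as well. This proves the converse.

The function $\Phi$ is jointly continuous and strictly decreasing in $r$, so $r_*$ is continuous. For monotonicity, split $\mu=(\mu',\mu'')$ and $g=(g',g'')$. Then $\ell_{\mu'}(g')=\mathbb E[\ell_\mu(g)\mid g']$. Since $u\mapsto u^2/(1+cu)$ is convex on $[0,\infty)$ for $c\ge0$, Jensen's inequality shows that $\Phi$ is nondecreasing in $\gamma$. So is $r_*$. ∎

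## Appendix B. Proof of Lemma 1

Take Gaussian noise. Apply Gram–Schmidt to $v_1,v_2,\dots$, obtaining orthogonal vectors $q_t$ with $\|q_t\|^2=n$. If a linear dependence occurs, choose the next $q_t$ by any fixed rule. The induction below shows that this has vanishing probability.

The vector $q_t$ is determined by $y$ and $Wq_1,\dots,Wq_{t-1}$. By orthogonal invariance and induction, given this past, the compression of $W$ to $\{q_1,\dots,q_{t-1}\}^\perp$ is GOE. Thus $\langle q_t,Wq_t\rangle/n\sim\mathcal N(0,2/n)$, and the projection of $Wq_t$ onto $\{q_1,\dots,q_t\}^\perp$ is standard Gaussian on that space.

Complete this projection with independent Gaussians to a vector $\xi_t\sim\mathcal N(0,I_n)$, which is independent of the past. The conditioning argument at the last step gives property 3. By symmetry of $W$,
$$Wq_t=\xi_t+\sum_{s<t}\frac{\langle\xi_s,q_t\rangle}{n}\,q_s+\sum_{s\le t}O_P(n^{-1/2})\,q_s .\tag{7}$$

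We prove properties 1 and 2 by induction on $t$. Write $G_s=\xi_s+\mu_sy$, and suppose they hold before step $t$. Then $v_t\approx(\varphi_t\circ T)(G)$.

Because $K=o(n)$, the law of large numbers shows that $(\langle v_s,v_{s'}\rangle/n)_{s,s'\le t}$ converges to the Gaussian Gram matrix of the functions $\varphi_s\circ T$. This limit is positive definite, since the $\varphi_s$ are continuous and linearly independent and $(T_1,\dots,T_{t-1})$ is onto. Consequently,
$$q_t\approx Q_t(G),\qquad v_t=\sum_{s\le t}(R_{st}+o_P(1))\,q_s,$$
with constants $R_{st}$ and $R_{tt}>0$. The function $Q_t$ depends only on the first $t-1$ coordinates.

The law of large numbers on $S$ gives $\beta\langle y,q_t\rangle/\|y\|^2\to\mu_t$. On $[n]$ it gives $\langle\xi_s,q_t\rangle/n\to c_{st}:=\mathbb E[g_sQ_t(g)]$. By (7),
$$Yq_t\approx G_t+\sum_{s<t}c_{st}Q_s(G).$$
Thus $h_t\approx T_t(G)$, where
$$T_t(g)=\sum_{s\le t}R_{st}\Big(g_s+\sum_{s'<s}c_{s's}Q_{s'}(g)\Big).$$
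This has the required form and does not involve $\beta$. A triangular map of this form is a bijection, and its inverse has the same form. ∎

## Appendix C. Proof of Theorem 1

It suffices to prove the eigenvalue limit. Indeed, its left side is convex in $b$ and has $\langle\hat x,x\rangle^2$ as a subgradient at $b=\beta$. Taking difference quotients then gives the overlap bounds.

### C.1 Gaussian Noise

The next lemma is a form of the outlier formula for deformed Wigner matrices [16]. We include a proof for the hypotheses we need.

**Lemma C.1.** *Let $W$ be GOE. Let $A_n$ be deterministic symmetric matrices of bounded norm, with empirical spectral distributions tending to $\nu$ and $\lambda_{\max}(A_n)\to\theta_0$. Put $\omega(\theta)=\theta+\int(\theta-u)^{-1}d\nu(u)$. Then*
$$\lambda_{\max}(W+A_n)\to\inf_{\theta>\theta_0}\omega(\theta).$$

*Proof.* For unit vectors $v,v'$,
$$\mathbb E(v^\top Wv-v'^\top Wv')^2=\tfrac4n(1-\langle v,v'\rangle^2)\le\tfrac4n\|v-v'\|^2 .$$
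For $\theta>\theta_0$ and large $n$, the Sudakov–Fernique inequality and completion of the square give
$$\mathbb E\lambda_{\max}(W+A_n)\le\mathbb E\max_{\|v\|=1}\Big(\frac{2\langle g,v\rangle}{\sqrt n}+v^\top A_nv\Big)\le\theta+\frac1n\mathrm{tr}(\theta-A_n)^{-1}.$$
Gaussian concentration now proves the upper bound.

For the lower bound, let $a=\max\operatorname{supp}\nu$ and $\theta_c=\inf\{\theta>a:\omega'(\theta)\ge0\}$. We use the following facts [17, 18]. The spectral distribution of $W+A_n$ converges to the free convolution of $\nu$ with the semicircle law. The right edge of this limit is $\inf_{\theta>a}\omega(\theta)$. For $\theta>\theta_c$, its Cauchy transform at $\omega(\theta)$ equals $\omega(\theta)-\theta$.

The edge formula settles the case $\theta_0\le\theta_c$. Otherwise, choose $\theta_c<\theta'<\theta<\theta_0$ and put $\zeta=\omega(\theta)$. Let $e$ be a top unit eigenvector of $A_n$. Let $U'$ be the span of the eigenvectors with eigenvalue at most $\theta'$, so that $\dim U'=n-o(n)$.

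By the upper bound, $\zeta-(W+A_n)_{U'}$ is uniformly positive definite with probability tending to one. The projection of $We$ onto $U'$ is $\mathcal N(0,I/n)$ and is independent of $W_{U'}$. Hence, on $U'\oplus\mathbb Re$, the Schur complement of the $U'$ block in $\zeta-W-A_n$ converges to
$$\zeta-\theta_0-(\zeta-\theta)=\theta-\theta_0<0 .$$
Thus $\lambda_{\max}(W+A_n)>\zeta$ with probability tending to one. Let $\theta\uparrow\theta_0$. ∎

Now put $A=D+bxx^\top$. By Lemma 1 and interlacing, the spectral distribution of $A_U$ tends to the law of $\tilde\sigma(g)$. Since $T$ is continuous and onto, the right edge of this law is $a=\sup\sigma$. Also $D\preceq aI$.

For $\theta>a$, we have $\lambda_{\max}(A)>\theta$ exactly when $b\sum_ix_i^2/(\theta-D_{ii})>1$. By Lemma 1,
$$\sum_i\frac{x_i^2}{\theta-D_{ii}}\to\mathbb E[z^2f_\theta(g+z\mu)]=\mathbb E[\ell f_\theta].$$
It follows that $\lambda_{\max}(A)\to\theta(b)$.

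The same limit holds for $A_U$. If $\theta(b)=a$, this follows from the limiting spectral distribution. If $\theta(b)>a$, the top eigenvector of $A$ is supported on $S$. Its inner product with each $q_t/\sqrt n$ is then $O_P(\sqrt{K/n})$, so its distance from $U$ tends to zero.

Property 3 of Lemma 1 lets us apply Lemma C.1 conditionally to $W_U+A_U$. This proves the theorem for Gaussian noise.

### C.2 Derivative Bounds

Uniformly approximating $\sigma$ within $\varepsilon$ changes every eigenvalue by at most $\varepsilon$. We may therefore assume $\sigma\in C_b^\infty$ when comparing noise distributions.

We replace the compression by a penalty and smooth the maximum. Fix $x$, $b$ and $\Lambda\ge0$. Put $\kappa=\log^2n$ and
$$M(Y)=Y+D+(b-\beta)xx^\top-\frac\Lambda n\sum_tv_tv_t^\top,\qquad F(Y)=\frac1\kappa\log\mathrm{tr}\,e^{\kappa M(Y)} .$$
Then $0\le F-\lambda_{\max}(M)\le1/\log n$.

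For an unordered pair $e=\{i,j\}$, possibly with $i=j$, let $\partial_e$ denote the derivative in the symmetric entry $Y_{ij}$. Let $\mathcal E$ be a set of pairs in which each index belongs to at most a fraction $\delta$ of the pairs. Necessarily $\delta\ge1/n$. Write $\mathrm{avg}$ for the average over $e\in\mathcal E$.

In this subsection, $C$ denotes a quantity bounded by a fixed polynomial in $\|Y\|$, uniformly in $n$, $x$ and $\mathcal E$.

**Lemma C.2.** *Fix $\psi\in C_b^\infty(\mathbb R)$. Let $\Theta$ be either $\psi(F)$ or $\psi(\langle v_s,v_t\rangle/n)$. Then*
$$|\partial_e^j\Theta|\le C\kappa^5\quad(1\le j\le5),\qquad \mathrm{avg}\,|\partial_e^j\Theta|\le C\kappa^4\delta^{1/64}\quad(1\le j\le4).$$

*Proof.* **Step 1: the network.** Put $E_e=\partial_eY$. The product and chain rules give
$$\partial_e^jh_t=Y\partial_e^jv_t+jE_e\partial_e^{j-1}v_t,\qquad \partial_e^jv_t=\sum_{s<t}\mathrm{diag}\big((\partial_s\varphi_t)(h)\big)\,\partial_e^jh_s+N_{j,t,e}.\tag{8}$$
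Here $N_{1,t,e}=0$. For $j\ge2$, the vector $N_{j,t,e}$ is a sum of entrywise products, with bounded coefficients, of at least two lower-order derivatives of the $h_s$.

The entries of $v_t$ are bounded. Induction and Cauchy–Schwarz therefore give, for $1\le j\le5$,
$$\|\partial_e^jh_t\|_2+\|\partial_e^jv_t\|_2+\|N_{j,t,e}\|_1+\|E_e\partial_e^{j-1}v_t\|_1\le C .\tag{9}$$

Let $d_j=\max_{t,l}\mathrm{avg}\,|\partial_e^jh_t(l)|$. Solving the linear recursion (8) writes $\partial_e^jh_t$ as a bounded number of terms $JZ_e$. Each matrix $J$ has norm at most $C$ and *does not depend on $e$*. Each $Z_e$ is one of the vectors $N_{j,s,e}$ or $E_e\partial_e^{j-1}v_s$.

Consider the entrywise average $\bar Z=\mathrm{avg}\,|Z_e|$. By (9), $\|\bar Z\|_1\le C$. Moreover,
$$\|\bar Z\|_\infty\le C\big(\delta+\max_{j'<j}d_{j'}\big),$$
where an empty maximum is zero. Indeed, vectors of the first kind contain a lower-order derivative as a factor, and vectors of the second kind are supported on $e$.

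Since $\mathrm{avg}\,|(JZ_e)(l)|\le\|J\|\,\|\bar Z\|_2\le\|J\|(\|\bar Z\|_1\|\bar Z\|_\infty)^{1/2}$, induction yields
$$d_j\le C\delta^{2^{-j}} .\tag{10}$$

By (9), every derivative of $\langle v_s,v_t\rangle/n$ of order one to five is at most $Cn^{-1/2}$. This proves the lemma for the Gram entries.

**Step 2: the eigenvalue.** Let $\mathcal Z=\mathrm{tr}\,e^{\kappa M}$ and $\rho=e^{\kappa M}/\mathcal Z$. Each derivative $X=\partial_e^jM$ is the sum of $E_e$ (only if $j=1$), the diagonal matrix $\partial_e^jD$, and a penalty term of norm at most $Cn^{-1/2}$. Hence $\|X\|\le C$ for $j\le5$. For $j\le4$,
$$X^4\preceq CX^2\preceq C\,\mathrm{diag}_l\Big(\mathbf 1\{l\in e\}+\sum_{t}\sum_{j'=1}^4|\partial_e^{j'}h_t(l)|+\frac1n\Big).$$
The matrix $\rho$ is positive, has trace one, and does not depend on $e$. So (10) gives
$$\mathrm{avg}\;\mathrm{tr}(\rho X^4)\le C\delta^{1/16}.\tag{11}$$

By Duhamel's formula, $\partial_e^j\mathcal Z/\mathcal Z$ is a bounded sum of integrals of terms
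$$\kappa^d\,\mathrm{tr}(\rho^{\alpha_1}X_1\cdots\rho^{\alpha_d}X_d),\qquad d\le j,\quad\alpha_i\ge0,\quad\textstyle\sum_i\alpha_i=1,$$
where each $X_i$ is a derivative of $M$. The Schatten norms satisfy $\|\rho^\alpha\|_{1/\alpha}=1$, so Hölder's inequality bounds each trace by $C$.

If $j\le4$, some $\alpha_i$ is at least $1/4$. Splitting off $\rho^{1/4}$ from that factor bounds the trace by $C\|\rho^{1/4}X_i\|_4$. By Cauchy–Schwarz,
$$\|\rho^{1/4}X_i\|_4^4=\mathrm{tr}(\rho^{1/2}X_i^2\rho^{1/2}X_i^2)\le\mathrm{tr}(\rho X_i^4).$$
Together with (11) and Jensen's inequality, this gives $\mathrm{avg}\,|\partial_e^j\mathcal Z|/\mathcal Z\le C\kappa^j\delta^{1/64}$.

Finally, $\partial_e^j\psi(F)$ is a sum, with bounded coefficients, of nonempty products of ratios $\partial_e^{j'}\mathcal Z/\mathcal Z$ whose orders add up to $j$. Use the averaged bound on one factor and the uniform bound on the others. ∎

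### C.3 General Noise and Planted Clique

For planted clique, write
$$Y=\frac K{\sqrt n}xx^\top+W-\frac1{\sqrt n}\mathrm{diag}(\mathbf 1_S).$$
Here $W$ vanishes on the diagonal and on $S\times S$, and has independent entries $\pm1/\sqrt n$ elsewhere. By induction, dropping the last term changes each $h_t$ and $v_t$ by $O_P(\sqrt{K/n})$ in Euclidean norm. It thus changes $M$ by $o_P(1)$ in operator norm and the Gram entries by $o_P(1)$, so we drop it.

In either model, condition on $y$. Let $W'$ be an independent GOE matrix and set
$$Y_\tau=\beta xx^\top+\sqrt\tau\,W+\sqrt{1-\tau}\,W',\qquad0\le\tau\le1 .$$
All fixed moments of $\|W\|$ and $\|W'\|$ are bounded uniformly in $n$. Apply Gaussian integration by parts to $W'_e$ and the cumulant expansion through fourth order to $W_e$. Writing $c_4$ for the fourth cumulant, we obtain
$$\frac d{d\tau}\mathbb E\Theta(Y_\tau)=\sum_e\Big[\frac{\mathbb EW_e^2-\mathbb EW_e'^2}2\,\mathbb E\partial_e^2\Theta(Y_\tau)+\frac{\tau\,c_4(W_e)}{12}\,\mathbb E\partial_e^4\Theta(Y_\tau)\Big]+O(\kappa^5n^{-1/2}).$$
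The error consists of $O(n^2)$ Taylor remainders. Each is $O(\kappa^5n^{-5/2})$ by the fifth-derivative bound, because the intermediate matrices have norm at most $\|Y_\tau\|+|W_e|$.

We apply Lemma C.2 to three sets of pairs.

- The fourth cumulants are $O(n^{-2})$ on $O(n^2)$ pairs, with $\delta=O(1/n)$.
- The variances differ by $O(1/n)$ on the $n$ diagonal pairs, with $\delta=1/n$.
- For planted clique, the variances also differ by $1/n$ on the $O(K^2)=O(n)$ pairs inside $S$, with $\delta=O(n^{-1/2})$.

In each case the coefficients are $O(1/|\mathcal E|)$. The derivative in $\tau$ is therefore $O(\kappa^5n^{-1/128})=o(1)$. So $\mathbb E\psi(\lambda_{\max}(M))$ and $\mathbb E\psi(\langle v_s,v_t\rangle/n)$ differ from their Gaussian counterparts by $o(1)$. In particular, the Gram matrix has the same positive definite limit in both models.

It remains to remove the penalty. With probability tending to one, $L_b=L+(b-\beta)xx^\top$ has bounded norm, and $n^{-1}\sum_tv_tv_t^\top\succeq cI$ on $U^\perp$. If a unit vector $v$ has a component of length $\alpha$ in $U^\perp$, then
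$$v^\top Mv\le\lambda_{\max}((L_b)_U)+4\|L_b\|\alpha-c\Lambda\alpha^2 .$$
Hence $0\le\lambda_{\max}(M)-\lambda_{\max}((L_b)_U)\le O(1/\Lambda)$ in both models. Take $\psi$ to be a bump function around $\lambda(b)$, use the Gaussian result, and let $\Lambda\to\infty$ after $n\to\infty$. This proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

**Upper bounds.** Let $\mu^{(j)}$ collect the coordinates of $\mu$ in the first $j$ layers. If $t$ lies in the first $j+1$ layers, then $Q_t$ depends only on coordinates in the first $j$ layers. Therefore $\mu_t=\beta\,\mathbb E[w_{\mu^{(j)}}Q_t]$. Bessel's inequality and (1) give
$$|\mu^{(j+1)}|^2\le\beta^2\Psi(|\mu^{(j)}|^2).\tag{12}$$
Thus $|\mu|^2\le\gamma_k(\beta)$, whatever the width.

By Proposition 1, an outlier at $\beta$ forces $\beta^2\Psi'(\gamma_k(\beta))>1$, that is, $\beta>\beta_k$. So $\lambda(\beta)=\lambda(0)$ when $\beta\le\beta_k$.

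The values of $b$ with an outlier form an open ray, and $\lambda$ is constant to its left. On the ray, $\lambda'(b)\le r_*(b,\gamma_k(\beta))$. Continuity of $r_*$ gives $\lambda'_+(\beta)\le r_*(\beta,\gamma_k(\beta))$ in all cases. Theorem 1 now proves Part I and the upper bound in Part II.

**Attainment.** The first layer gives $|\mu^{(1)}|^2=\beta^2m^2=\gamma_1$. Suppose that $j$ layers have been built, each with one product. Choose $\chi\in C_b^\infty(\mathbb R^j)$ outside the span of $Q_1,\dots,Q_j$ and within $\varepsilon'$ of $w_{\mu^{(j)}}$ in Gaussian $L^2$. Set $\varphi_{j+1}=\chi\circ(T_1,\dots,T_j)^{-1}$, which lies in $C_b^\infty$.

The span of $Q_1,\dots,Q_{j+1}$ now contains $\chi$, so (12) is an equality up to $\beta^2\varepsilon'^2$. By induction, $|\mu|^2$ can be made arbitrarily close to $\gamma_k(\beta)$. Take $\sigma=\tilde\sigma_B\circ T^{-1}$, with $b=\beta$ and $B$ large. Proposition 1 and Theorem 1 finish the proof. ∎

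## Appendix E. Proof of Theorem 3

The series for $\Psi$ shows that it is positive, increasing, strictly convex and superlinear, with $\Psi'(0)=1$. Thus $\gamma_*$ is unique, and
$$\beta_\infty^2\Psi(\gamma_*)=\gamma_*,\qquad\beta_\infty^2\Psi'(\gamma_*)=1 .$$
The sequence $\gamma_j$ is strictly increasing, so $\beta_k$ is strictly decreasing. If $\beta\le\beta_\infty$, then $\gamma_j<\gamma_*$ for all $j$, and (6) cannot hold. If $\beta>\beta_\infty$, the recursion has no fixed point, so $\gamma_j\to\infty$. Hence $\beta_k\downarrow\beta_\infty$.

Write $\beta_k^2=(1+\varepsilon)\beta_\infty^2$, and run the recursion at $\beta=\beta_k$. Put $u_j=\gamma_j-\gamma_*$ and $c=\Psi''(\gamma_*)/(2\Psi'(\gamma_*))$. Equation (6) gives $u_k<0$ and $u_k=O(\varepsilon)$.

Fix a small $\delta>0$. The sequence enters $[-\delta,0]$ after $O_\delta(1)$ steps, at a point bounded away from zero as $\varepsilon\to0$. Inside this interval, Taylor's formula gives
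$$u_{j+1}-u_j=(1+O(\delta))(\varepsilon\gamma_*+cu_j^2).$$
During one step, the function $\varepsilon\gamma_*+cu^2$ changes by a factor $1+O(\delta)$. Each step therefore contributes $1+O(\delta)$ to the integral of its reciprocal. It follows that
$$k=O_\delta(1)+(1+O(\delta))\int_{-\delta}^{u_k}\frac{du}{\varepsilon\gamma_*+cu^2}=(1+O(\delta)+o(1))\frac\pi{2\sqrt{c\gamma_*\varepsilon}} .$$
Let $\delta\to0$ and solve for $\varepsilon$. ∎

## Appendix F. Proof of Proposition 2

The comparison in Appendix C.3 includes $\Lambda=0$, so we may assume Gaussian noise. Fix $b\ge0$ and $\theta>\max\{\theta(b),\theta_c\}$ with $\Delta(\theta)\ne0$, and put $\zeta=\omega(\theta)$. We claim that, with probability tending to one, $\zeta-\lambda_{\max}(L_b)$ is bounded away from zero and has the sign of $\Delta(\theta)$.

Let $u=\mathbf 1/\sqrt n$ and $\bar\xi=\xi_1/\sqrt n$. By (7), up to $o_P(1)$ in norm,
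$$L_b=(W_U\oplus0)+X,\qquad X=D+bxx^\top+\bar\xi u^\top+u\bar\xi^\top .$$
Here $u^\top Xu\to\mathbb E\sigma(g)<\zeta$. Let $d$ be the projection of $Xu$ onto $U$, and set
$$A=X_U+\frac{dd^\top}{\zeta-u^\top Xu},\qquad N=\theta-X+(\zeta-\theta)uu^\top .$$
Eliminating the coordinate $u$ by a Schur complement turns $\zeta-L_b$ into $\zeta-W_U-A$, and turns $N$ into $\theta-A$. Both eliminations are congruences with bounded condition number.

The function $\omega$ is strictly increasing above $\theta_c$. Lemma C.1, applied along subsequences, therefore reduces the claim to the same statement about $\lambda_{\min}(N)$.

Write $N=N_0+VJV^\top$, where $V=[u,\bar\xi]$ and
$$N_0=\theta-D-bxx^\top,\qquad J=\begin{pmatrix}\mathbb Ef_\theta&-1\\-1&0\end{pmatrix}.$$
Since $\theta>\theta(b)$, the matrix $N_0$ is uniformly positive definite with probability tending to one. It is block diagonal with respect to $S$ and its complement, and the columns of $V$ have vanishing mass on $S$. Therefore
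$$V^\top N_0^{-1}V\to\Gamma=\begin{pmatrix}\mathbb Ef_\theta&\mathbb E[gf_\theta]\\\mathbb E[gf_\theta]&\mathbb E[g^2f_\theta]\end{pmatrix}\succ0 .$$
The matrix $J$ has one positive and one negative eigenvalue. So one eigenvalue of $I+\Gamma^{1/2}J\Gamma^{1/2}$ exceeds one, and the other has the sign of $\det(I+J\Gamma)=\Delta(\theta)$. This proves the claim.

Suppose that $\Delta(\theta(\beta))>0$. For $b$ near $\beta$, let $\theta\downarrow\theta(b)$ in the claim to get $\lambda_{\max}(L_b)\le\lambda(b)+o_P(1)$. The compression supplies the matching lower bound, and convexity in $b$ gives the overlap. For the null model, apply the claim with $b=0$ and $\theta$ slightly below $\theta(\beta)$.

If $\Delta(\theta(\beta))<0$, apply the claim in the null model with $b=0$ and $\theta$ slightly above $\theta(\beta)$. ∎
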